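\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{ex}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Global sensitivity analysis and the exact growth rates of interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

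\begin{abstract}
The universal sensitivity index of Fort, Klein and Lagnoux splits the influence of independent inputs into nonnegative contributions that sum to one. Any other index can be split by the same inclusion--exclusion formula, and we determine how large and how negative the terms can become. The answer is governed by the constants $\rho_k=\max_\theta|\cos^k\theta-\cos k\theta|$, which equal $1,\,2/\sqrt3,\,9/7,\dots$ and increase to $2$. Consider any index, linear or not, that depends on the conditional distribution of the output and satisfies a mild continuity assumption. We prove that if it is not determined by the joint law of $k-1\ge2$ Pick-Freeze replicas, then its interactions of order at most $n$ reach $-\rho_k^n$, up to a polynomial factor. A sharp $L^k$ inequality for the Hoeffding decomposition shows that each of these thresholds is optimal. For averaged divergences on a finite output space, the possible growth rates are therefore exactly $\rho_2,\rho_3,\dots$ and $2$. On any output space, an averaged convex divergence is either a universal index or has growth rate at least $2/\sqrt3$. Finally, the Fr\'echet index on the Wasserstein space $\cW_q(\R^d)$ attains the worst possible rate $2$ whenever $(q,d)\neq(2,1)$.
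\end{abstract}

\section{Introduction}

Numerical models in science and engineering depend on many uncertain inputs. Global sensitivity analysis aims at telling which inputs drive the output, and whether they act separately or jointly. For a real output, the Sobol indices \cite{Sobol} answer both questions. By the Hoeffding decomposition \cite{Hoeffding}, the variance is a sum of nonnegative terms, one for each group of inputs. These terms can be estimated by the Pick-Freeze method, which runs the code twice with some inputs held fixed \cite{Janon}.

The variance is a coarse summary, and many outputs are not real numbers. Two families of alternatives have been developed. The first one applies the Hoeffding decomposition to test functions of the output. It contains the Cram\'er--von Mises indices \cite{GKL}, their extension to metric spaces \cite{GKLM}, and the indices based on the maximum mean discrepancy \cite{DV21}. Its general form is the \emph{universal index} of Fort, Klein and Lagnoux \cite{FKL}. These authors observe that an index built from Fr\'echet means in the Wasserstein space $\cW_2(\R)$ also belongs to this family, and so inherits a decomposition.

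The second family compares the conditional and unconditional laws of the output through a criterion suited to the application. One may use a divergence \cite{B07,DV15}, a contrast \cite{FKR}, a higher moment \cite{ODC} or a transport cost \cite{BFPS}; see \cite{BHP} for a common framework. Interactions are then defined by inclusion--exclusion \cite{IBGIL}. They still sum to one, but they may be negative \cite{FP}. Slightly negative terms would do little harm, so what matters is their size. To our knowledge, it has not been determined.

In this work, we relate this size to the number of Pick-Freeze replicas whose joint law is needed to determine the index. We call this number the \emph{degree} of the index. Our main result, Theorem \ref{th:lower}, states that an index of degree at least $k\ge3$ has negative interactions growing at least like $\rho_k^n$ with their order $n$, where $\rho_k$ is the uniform distance on $[-1,1]$ between $x^k$ and the $k$-th Chebyshev polynomial. No linearity, convexity or monotonicity of the index is assumed. Theorem \ref{th:upper} gives the matching upper bound for every $k$. Many indices in common use have infinite degree, and their interactions grow at the same exponential rate as those of an arbitrary bounded set function.

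Section \ref{sec:indices} defines the indices and their degree. Section \ref{sec:upper} proves the sharp upper bound. Section \ref{sec:lower} states the lower bound and derives the exact rates. Section \ref{sec:examples} treats Wasserstein spaces and other examples. The proof of the lower bound is given in Appendix \ref{sec:proofs}.

\section{Sensitivity indices and their contributions}\label{sec:indices}

Fix a Polish space $\cX$ and a probability measure $P$ on $\cX$ which is not a Dirac mass. A \emph{code} is a relation
\[
Z=f(X_1,\dots,X_p),
\]
where $p$ is arbitrary, the inputs are independent with values in Polish spaces, $f$ is measurable, and $Z$ has law $P$. For $u\subset\{1,\dots,p\}$, write $X_u=(X_i)_{i\in u}$. An index assigns to $X_u$ a number $S^u\in[0,1]$, with $S^\emptyset=0$ and $S^{\{1,\dots,p\}}=1$. The \emph{contribution} of $u$, or interaction of order $|u|$, is
\begin{equation}\label{eq:contrib}
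s^u=\sum_{v\subset u}(-1)^{|u|-|v|}S^v .
\end{equation}
This is the only family such that $S^u=\sum_{v\subset u}s^v$ for all $u$. We measure its size by
\[
\alpha_n=\sup|s^u|,\qquad \beta_n=\sup\,(-s^u),
\]
where the suprema run over all codes and all $u$ with $|u|\le n$. Codes with at most $n+1$ inputs suffice, since the inputs outside $u$ can be merged. Clearly $0\le\beta_n\le\alpha_n\le2^n$, and $\alpha_n\ge1$ for $n\ge1$. For the Sobol indices, $\alpha_n=1$ and $\beta_n=0$. We address three questions.

\begin{description}
\item[Question 1] Which indices have contributions that are bounded below, or at least grow slowly?
\item[Question 2] Which growth rates are possible, and what determines them?
\item[Question 3] Does the decomposition of the Fr\'echet index of \cite{FKL} survive, even approximately, in other Wasserstein spaces?
\end{description}

\subsection{A general class of indices}

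Let $\cE$ be the set of laws of random probability measures on $\cX$ with mean $P$. For a given code, let $\Pi^u\in\cE$ be the law of the conditional distribution of $Z$ given $X_u$. We write $\nu(T)=\int T\,d\nu$.

\begin{definition}
An \emph{index} is a map $\Phi:\cE\to[0,1]$ equal to $0$ at $\delta_P$ and to $1$ at the law of $\delta_Z$. We set $S^u=\Phi(\Pi^u)$. The index is \emph{averaged} if $\Phi(\Pi)=\int\phi\,d\Pi$ for a measurable function $\phi$ that is bounded below and may take the value $+\infty$.
\end{definition}

The map $\Phi$ may depend on $P$ in any way. The definition leaves out the indices that use a geometry on the inputs, such as the HSIC indices of \cite{DV21} and the spectral indices of \cite{ODC}.

Let $\cA=\{A_0,\dots,A_D\}$ be a finite measurable partition of $\cX$. Partitions are taken up to $P$-null sets, and their cells have positive probability. Let $\Sigma_\cA$ be the set of mixtures of the measures $P(\cdot\,|A_i)$. The coordinates $(\nu(A_i)-P(A_i))_{1\le i\le D}$ identify $\Sigma_\cA$ with a simplex of $\R^D$ containing $0$ in its interior. The set $\cE_\cA$ of elements of $\cE$ carried by $\Sigma_\cA$ becomes the set of centered probability measures on this simplex. For $\Pi\in\cE$, let $\Pi_\cA\in\cE_\cA$ be the image of $\Pi$ under
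\[
\nu\mapsto\nu_\cA=\sum_i\nu(A_i)P(\cdot\,|A_i).
\]

\begin{definition}\label{def:regular}
An index is \emph{regular} if there is a nested sequence of finite partitions $\cA_m$ such that $\Phi$ is weakly continuous on each $\cE_{\cA_m}$, and $\Phi(\Pi_{\cA_m})\to\Phi(\Pi)$ for every $\Pi\in\cE$.
\end{definition}

Thus a regular index is one that can be computed by discretizing the output. In the next three examples, the partitions $\cA_m$ generate the Borel $\sigma$-field. We denote by $\E_m$ the conditional expectation given $\cA_m$ under $P$, so that $\nu_{\cA_m}(T)=\nu(\E_mT)$.

\begin{ex}[Continuous indices]\label{ex:cont}
Every weakly continuous index is regular. Indeed, $\E_mT\to T$ almost surely for bounded $T$. Applying this to a countable convergence determining class shows that $\nu_{\cA_m}\to\nu$ weakly for $\Pi$-almost every $\nu$.
\end{ex}

\begin{ex}[Divergences]\label{ex:div}
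Take for $\phi(\nu)$ the total variation distance from $\nu$ to $P$, suitably normalized. This gives Borgonovo's index \cite{B07}. When $P$ is discrete with finite entropy, the Kullback--Leibler divergence gives the normalized mutual information. Both indices are regular, because $\phi$ is continuous on each simplex and $\phi(\nu_{\cA_m})$ increases to $\phi(\nu)$.
\end{ex}

\begin{ex}[Moment indices]\label{ex:moment}
Let $k$ be even, let $\Q$ be a probability measure, and let $(T_a)$ be a jointly measurable family of real test functions with $P(T_a)=0$. Set
\begin{equation}\label{eq:moment}
S^u=\frac{\int\E\bigl[\E[T_a(Z)|X_u]^k\bigr]\,d\Q(a)}{\int\E[T_a(Z)^k]\,d\Q(a)},
\end{equation}
assuming that the denominator is positive and finite. For $k=2$, this is the \emph{universal index} of \cite{FKL}. It is regular for every even $k$, by Jensen's inequality and the convergence of $\E_mT_a$ to $T_a$ in $L^k(\Q\otimes P)$.
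\end{ex}

\subsection{The Pick-Freeze degree}

Freeze $X_u$ and run the code $k$ times with independent copies of the other inputs. The joint law of the $k$ outputs is $\int\nu^{\otimes k}\,\Pi^u(d\nu)$.

\begin{definition}
The \emph{degree} $\deg\Phi$ is the least $k$ such that $\Phi(\Pi)$ depends only on $\int\nu^{\otimes k}\,\Pi(d\nu)$. It is infinite if there is no such $k$.
\end{definition}

The degree is at least $2$, since $\int\nu\,\Pi(d\nu)=P$ for all $\Pi$.

The following centering device will be used several times. Given a partition $\cA$, choose $w\in(0,1)$ so small that $x^*=-wx/(1-w)$ belongs to $\Sigma_\cA$ for all $x\in\Sigma_\cA$. If $\mu$ is a probability measure on $\Sigma_\cA$ with mean $x$, then $w\mu+(1-w)\delta_{x^*}\in\cE_\cA$. Now let $\sigma$ be a signed measure on $\Sigma_\cA$ with zero mass, zero mean and total variation at most $1$. Adding the same multiple of $\delta_0$ to its positive and negative parts gives two probability measures with the same mean. Hence
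\begin{equation}\label{eq:center}
\sigma=(\Lambda^+-\Lambda^-)/w\qquad\text{for some }\Lambda^+,\Lambda^-\in\cE_\cA .
\end{equation}

\begin{lemma}\label{lem:degree}
A regular averaged index has degree at most $k$ if and only if $\phi$ is a polynomial of degree at most $k$ on every simplex $\Sigma_\cA$.
\end{lemma}

\begin{proof}
The function $\phi$ is finite on $\Sigma_\cA$, because each point is an atom of some element of $\cE_\cA$. The law of $k$ replicas under $\Pi$ determines the moments of $\Pi_\cA$ up to degree $k$. With regularity, this proves sufficiency.

Conversely, on $\cE_\cA$ these moments determine the law of $k$ replicas. By \eqref{eq:center}, every finitely supported signed measure on $\Sigma_\cA$ that annihilates the polynomials of degree at most $k$ then annihilates $\phi$. These polynomials form a finite dimensional space, so $\phi$ is one of them.
\end{proof}

In particular, the index \eqref{eq:moment} has degree exactly $k$. Its function $\phi$ is a homogeneous polynomial of degree $k$ on every simplex, and it is nonzero on $\Sigma_{\cA_m}$ for large $m$.

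\subsection{Outline of the answers to Questions 1 to 3}

For $k\ge2$, define
\begin{equation}\label{eq:rho}
\rho_k=\max_{\vartheta\in\R}\,\bigl|\cos^k\vartheta-\cos k\vartheta\bigr|,\qquad\text{and}\qquad\rho_\infty=2 .
\end{equation}
The first values are as follows.
\[
\begin{array}{c|cccccc}
k&2&3&4&5&6&\infty\\\hline
\rho_k&1&2/\sqrt3&9/7&\approx1.381&\approx1.453&2
\end{array}
\]
We show that every regular index has growth rate at least $\rho_{\deg\Phi}$. Slow growth thus forces degree $2$, which answers Question 1. We then show that the rate equals $\rho_{\deg\Phi}$ in the main cases of interest, which answers Question 2. Question 3 reduces to the computation of a degree, and its answer is negative.

\section{A sharp inequality for higher order Sobol indices}\label{sec:upper}

\subsection{State of the art}

Owen, Dick and Chen \cite{ODC} introduced the quantities $\E[\E[Z|X_u]^k]$ and their estimation from $k$ replicas. For $k=2$, orthogonality bounds the corresponding contributions by $\E[Z^2]$. For $k\ge3$, the triangle inequality gives $2^{|u|}\E|Z|^k$. We replace $2$ by the optimal constant.

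Our method is to factor a multilinear form through Hilbert space contractions, so that the bound passes to tensor products. This idea comes from the theory of completely bounded maps \cite{CS}. For $k=3$, Lemma \ref{lem:or} below amounts to the known value $2/\sqrt3$ of the Schur multiplier norm of the $2\times2$ triangular truncation \cite{ACN}. The same number appears in Livshits' gap theorem for Schur multipliers with entries $0$ and $1$ \cite{Livshits}.

\subsection{A factorization lemma}

Let $k\ge3$. The function $\sin k\theta/\sin\theta-\cos^{k-1}\theta$ tends to $k-1$ at $0$ and is negative at $\pi/k$. We fix a zero $\theta=\theta_k\in(0,\pi/k)$ and write
\[
c=\cos\theta,\qquad \sigma_j=\sin j\theta,\qquad r_k=\sigma_{k-1}/\sigma_1 .
\]
The numbers $c,\sigma_1,\dots,\sigma_k$ are positive. Since $\sigma_{k-1}=c\,\sigma_k-\sigma_1\cos k\theta$, we have
\begin{equation}\label{eq:theta}
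\sigma_k=c^{k-1}\sigma_1,\qquad r_k=c^k-\cos k\theta .
\end{equation}
We also set $r_2=1$.

\begin{lemma}\label{lem:or}
Let $k\ge2$. There are Euclidean spaces $H_0,\dots,H_{k-1}$, with $H_0=H_{k-1}=\R$, and linear contractions $B_j(0),B_j(1):H_{j-1}\to H_j$ such that
\[
\max(a_1,\dots,a_{k-1})=r_k\,B_{k-1}(a_{k-1})\cdots B_1(a_1)\qquad\text{for all }a\in\{0,1\}^{k-1}.
\]
\end{lemma}

\begin{proof}
For $k=2$, take $B_1(a)=a$. For $k\ge3$ and $1\le j\le k-1$, consider the quadratic form
\[
q_j(x,y)=\frac1{\sigma_j}\Bigl(\sigma_{k-j}\,x^2-2\sigma_k\,c^{-j}xy+\frac{\sigma_k\sigma_{j+1}}{\sigma_1}\,c^{-2j}y^2\Bigr).
\]
By \eqref{eq:theta} and $\sigma_2=2c\sigma_1$,
\begin{equation}\label{eq:ends}
q_1(1,0)=q_1(1,1)=r_k,\qquad q_{k-1}(x,y)=(x-y)^2/r_k .
\end{equation}
For $2\le j\le k-1$, put $\lambda_j=\sigma_1\sigma_k/(\sigma_{j-1}\sigma_j)>0$. Then
\begin{align}
q_{j-1}(x,y)-q_j(x,y)&=\lambda_j\bigl(x-c^{-j}\cos(j\theta)\,y\bigr)^2,\label{eq:q1}\\
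q_{j-1}(x,y)-q_j(x,0)&=\lambda_j\bigl(x-c^{1-j}(\sigma_j/\sigma_1)\,y\bigr)^2.\label{eq:q2}
\end{align}
Indeed, the coefficients of $x^2$, $xy$ and $y^2$ in \eqref{eq:q1} agree by the respective identities
\begin{gather*}
\sigma_{k-j+1}\sigma_j-\sigma_{k-j}\sigma_{j-1}=\sigma_1\sigma_k,\qquad
c\,\sigma_j-\sigma_{j-1}=\sigma_1\cos j\theta,\\
c^2\sigma_j^2-\sigma_{j-1}\sigma_{j+1}=\sigma_1^2\cos^2j\theta .
\end{gather*}
Equation \eqref{eq:q2} needs only the first of them.

By \eqref{eq:ends} and \eqref{eq:q1}, all the forms $q_j$ are nonnegative. Let $H_j$ be $\R^2$ with the seminorm $\sqrt{q_j}$, modulo its null vectors. We identify $H_{k-1}$ with $\R$ by $(x,y)\mapsto(x-y)/\sqrt{r_k}$. Define
\[
B_1(a)t=\frac{t}{\sqrt{r_k}}\,(1,1-a),\qquad B_j(a)(x,y)=\bigl(x,(1-a)y\bigr)\quad(j\ge2).
\]
These maps are well defined contractions by \eqref{eq:ends}--\eqref{eq:q2}. Their product is $\bigl(1-\prod_j(1-a_j)\bigr)/r_k$.
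\end{proof}

\subsection{The inequality}

\begin{theorem}\label{th:upper}
Let $k\ge2$, and let $g_1,\dots,g_k\in L^k$ be complex valued functions of independent variables $X_1,\dots,X_p$. For every $u\subset\{1,\dots,p\}$,
\begin{equation}\label{eq:upper}
\Bigl|\sum_{v\subset u}(-1)^{|u|-|v|}\,\E\prod_{j=1}^k\E[g_j|X_v]\Bigr|\le\rho_k^{|u|}\prod_{j=1}^k\|g_j\|_k .
\end{equation}
The constant is attained for every $k$ and every $|u|$. Moreover, $\rho_k=r_k$, and $\rho_k$ increases strictly to $2$.
\end{theorem}

\begin{proof}
Replacing $g_j$ by $\E[g_j|X_u]$, we may assume that $u=\{1,\dots,p\}$. By H\"older's inequality and density, we may assume that the $g_j$ are bounded. Denote the sum in \eqref{eq:upper} by $\Theta(g_1,\dots,g_k)$.

Let $\Delta_A$, $A\subset u$, be the mutually orthogonal projections of the Hoeffding decomposition of $L^2$. The conditional expectation given $X_v$ is $E_v=\sum_{A\subset v}\Delta_A$. Viewing $g_2,\dots,g_{k-1}$ as multiplication operators, we have
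\[
\E\prod_j\E[g_j|X_v]=\E\bigl[g_kE_vg_{k-1}E_v\cdots g_2E_vg_1\bigr].
\]
Expand each $E_v$. For $A\subset u$, the sum of $(-1)^{|u|-|v|}$ over $A\subset v\subset u$ vanishes unless $A=u$. Therefore
\[
\Theta=\sum_{A_1\cup\dots\cup A_{k-1}=u}\E\bigl[g_k\Delta_{A_{k-1}}g_{k-1}\cdots g_2\Delta_{A_1}g_1\bigr].
\]
Set $\mathbf B_j(A)=\bigotimes_{i\in u}B_j(\mathbf 1_{i\in A})$. Applying Lemma \ref{lem:or} to each coordinate gives
\[
\mathbf 1_{A_1\cup\dots\cup A_{k-1}=u}=r_k^p\,\mathbf B_{k-1}(A_{k-1})\cdots\mathbf B_1(A_1).
\]
The operator $V_j=\sum_A\Delta_A\otimes\mathbf B_j(A)$ maps $L^2\otimes H_{j-1}^{\otimes p}$ to $L^2\otimes H_j^{\otimes p}$. It is an orthogonal direct sum of contractions, hence a contraction. Since $\Theta=r_k^p\,\E[g_kV_{k-1}g_{k-1}\cdots g_2V_1g_1]$, we obtain
\[
|\Theta|\le r_k^p\,\|g_1\|_2\,\|g_2\|_\infty\cdots\|g_{k-1}\|_\infty\,\|g_k\|_2 .
\]
As $\Theta$ is symmetric, the two $L^2$ norms may be put on any two arguments. By the multilinear Riesz--Thorin theorem \cite[Section 4.4]{BL}, the set of $(1/t_1,\dots,1/t_k)\in[0,1]^k$ for which $|\Theta|\le r_k^p\prod\|g_j\|_{t_j}$ holds on simple functions is convex. Averaging over the pairs of arguments shows that it contains $(1/k,\dots,1/k)$. This proves \eqref{eq:upper} with $r_k$ in place of $\rho_k$.

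Now take for the $X_i$ uniform signs, and $g_j=\exp(\mathrm i\vartheta\sum_{i\in u}X_i)$ for all $j$. Then $\Theta=(\cos k\vartheta-\cos^k\vartheta)^{|u|}$. Hence $\rho_k\le r_k$. The reverse inequality follows from \eqref{eq:theta}, and is clear for $k=2$. The same functions give equality in \eqref{eq:upper}.

Finally, $\rho_2=1<2/\sqrt3=\rho_3$. For $k\ge3$, put $\vartheta=k\theta_k/(k+1)$. Strict concavity of $\log\cos$ gives $\cos^{k+1}\vartheta>\cos^k\theta_k$, so $\rho_{k+1}>\rho_k$. The limit follows from $1+\cos^k(\pi/k)\le\rho_k\le2$.
\end{proof}

\section{Growth of the contributions for general indices}\label{sec:lower}

\subsection{State of the art}

Il Idrissi et al.\ \cite{IBGIL} study the decomposition \eqref{eq:contrib} for general quantities of interest, and single out the case where all its terms have the same sign. The constructions of \cite{FKL,DV21} guarantee this property. Bect and Zhu \cite{BZ} identify the indices derived from regular quadratic uncertainty functionals with those of \cite{DV21}. Fissler and Pesenti \cite{FP} show that indices based on scoring functions can have negative interactions of order two.

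The closest rigidity result that we know is due to Wolff \cite{Wolff}: among iterated $\varphi$-entropies, only iterated variances have the tensorization property. It concerns an exact inequality for a specific family of functionals. The theorem below assumes no sign condition, applies to nonlinear indices, and gives a sharp threshold for each degree.

\subsection{The lower bound}

\begin{theorem}\label{th:lower}
Let $\Phi$ be a regular index, and let $k$ be an integer with $3\le k\le\deg\Phi$. There is $c_0>0$ such that, for all large $n$,
\[
\beta_n\ge c_0\,n^{-2k-4}\,\rho_k^{\,n}.
\]
\end{theorem}

Consequently, if $\liminf\beta_n^{1/n}<\rho_{k+1}$ for some $k\ge2$, the index is a function of the joint law of $k$ Pick-Freeze replicas. Any growth rate below $2$ forces a finite degree. Any growth rate below $2/\sqrt3$ forces the index to depend only on the law of the usual Pick-Freeze pair. Note also that composing $\Phi$ with an increasing homeomorphism of $[0,1]$ preserves both regularity and degree, so no change of scale removes the phenomenon.

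The proof, given in Appendix \ref{sec:proofs}, starts from two elements of $\cE$ that $k-1$ replicas cannot distinguish but $\Phi$ can. We write their difference, after smoothing, as an exponentially small multiple of alternating sums of the form \eqref{eq:contrib}. If all contributions were small, $\Phi$ would be almost constant between these two elements.

\subsection{Exact growth rates}

\begin{theorem}\label{th:rates}
Let $\Phi$ be a regular index. Then
\[
\lim_{n\to\infty}\alpha_n^{1/n}=\rho_{\deg\Phi}
\]
in each of the following cases:
\begin{enumerate}
\item $\deg\Phi=\infty$;
\item $\Phi$ is averaged, and $\Phi(\Pi)=\Phi(\Pi_\cA)$ for one finite partition $\cA$ and all $\Pi$;
\item $\Phi$ is a moment index \eqref{eq:moment}.
\end{enumerate}
In these cases $\beta_n^{1/n}$ has the same limit, provided that $\deg\Phi\ge3$. For every $P$, each of the rates $\rho_2,\rho_3,\dots,2$ is attained by a regular averaged index. If $P$ has finite support, no other rate occurs among such indices.
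\end{theorem}

\begin{proof}
The lower bounds follow from Theorem \ref{th:lower}, letting $k\to\infty$ in the first case. For degree $2$, we use $\alpha_n\ge1$.

In the first case, the upper bound is $\alpha_n\le2^n$. In the second case, suppose that $k=\deg\Phi$ is finite. By Lemma \ref{lem:degree}, $S^v$ is a fixed linear combination of terms $\E\prod_{j=1}^k\E[\mathbf 1_{C_j}(Z)|X_v]$ with $C_j\in\cA\cup\{\cX\}$. Theorem \ref{th:upper} gives $\alpha_n=O(\rho_k^n)$. In the third case, integrating \eqref{eq:upper} with respect to $\Q$ gives $\alpha_n\le\rho_k^n$.

Choose a set $C$ with $0<P(C)<1$. The function
\[
\phi(\nu)=\frac{\nu(C)^k-P(C)^k}{P(C)-P(C)^k}
\]
defines a regular index of degree $k$ that falls under the second case. Borgonovo's index has infinite degree, since its function $\phi$ is a positive multiple of $|x|$ on the simplex of $\{C,\cX\setminus C\}$. Finally, if $P$ has finite support, the partitions $\cA_m$ are eventually constant, so every regular averaged index falls under the second case.
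\end{proof}

\subsection{The gap above the universal index}

\begin{cor}\label{cor:gap}
Let $\Phi$ be a regular averaged index with $\phi$ convex. Exactly one of the following holds.
\begin{enumerate}
\item $\Phi$ is a universal index, and all its contributions lie in $[0,1]$.
\item There is $c_0>0$ such that $\beta_n\ge c_0\,n^{-10}(2/\sqrt3)^n$ for all large $n$.
\end{enumerate}
The number $2/\sqrt3$ cannot be increased.
\end{cor}

\begin{proof}
The Hoeffding decomposition gives $\beta_n=0$ for a universal index. Optimality follows from the example of degree $3$ in the previous proof. By Theorem \ref{th:lower}, it remains to show that degree $2$ implies the first alternative.

Let $L_m\subset L^2(P)$ be the space of centered $\cA_m$-measurable functions. The points of $\Sigma_{\cA_m}$ are the measures $(1+h)P$ with $h\in L_m$ and $h\ge-1$. By Lemma \ref{lem:degree} and convexity, $\phi((1+h)P)$ is an affine function of $h$ plus a nonnegative quadratic form $K(h)$. These forms are consistent as $m$ varies.

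Let $A$ be the cell of $\cA_m$ containing $Z$, and put $h=\mathbf 1_A/P(A)-1$. Then $\langle h,g\rangle=g(Z)$ for $g\in L_m$, so $h$ is centered with identity covariance on $L_m$. Thus the trace of $K$ on $L_m$ equals $\E K(h)$, which is a value of $\Phi$ and is at most $1$. It follows that $K$ extends to a form of trace at most $1$ on the closure of $\bigcup_mL_m$. By the spectral theorem,
\[
K(h)=\sum_a\lambda_a\langle h,T_a\rangle^2,\qquad\lambda_a\ge0,\qquad\sum_a\lambda_a\le1,
\]
with $(T_a)$ orthonormal in this closure. Since $\int\nu(T)^2\,\Pi(d\nu)\le\|T\|_2^2$ and $\E_mT_a\to T_a$ in $L^2(P)$,
\[
\Phi(\Pi)=\lim_m\sum_a\lambda_a\int\nu(\E_mT_a)^2\,\Pi(d\nu)=\sum_a\lambda_a\int\nu(T_a)^2\,\Pi(d\nu).
\]
The normalization of $\Phi$ gives $\sum_a\lambda_a=1$. This is \eqref{eq:moment} with $k=2$ and $\Q=\sum_a\lambda_a\delta_a$.
\end{proof}

\section{Wasserstein spaces and other examples}\label{sec:examples}

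\subsection{Sensitivity analysis using Fr\'echet means}

Let $q\ge1$, and let $\cW_q(\R^d)$ be the space of probability measures on $\R^d$ with finite $q$-th moment, with the Wasserstein distance $W_q$. Let $P$ have bounded support $\cX\subset\cW_q(\R^d)$. The \emph{Fr\'echet index} is the averaged index defined by
\[
\phi(\nu)=1-\frac{V(\nu)}{V(P)},\qquad V(\nu)=\inf_{G\in\cW_q(\R^d)}\int W_q^q(F,G)\,\nu(dF).
\]
The infimum may be restricted to a bounded set, on which the functions $W_q^q(\cdot,G)$ are uniformly bounded and uniformly Lipschitz on $\cX$. Hence $V$ is bounded and weakly continuous, and the index is regular by Example \ref{ex:cont}.

For $(q,d)=(2,1)$, it is shown in \cite{FKL} that this index is universal, with the quantiles of $F$ as test functions. No other case is even approximately decomposable for all output laws. For $d\ge2$, let $e_1,e_2,e_3$ be coplanar unit vectors at mutual angles $2\pi/3$, and put $\mu_j=(\delta_{e_j}+\delta_{-e_j})/2$.

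\begin{prop}\label{prop:wass}
Suppose either that $q\ne2$, or that $q=2$, $d\ge2$ and the support of $P$ contains $\mu_1,\mu_2,\mu_3$. Then the Fr\'echet index has infinite degree, and $\beta_n=2^{n-o(n)}$.
\end{prop}

\begin{proof}
By Theorem \ref{th:rates}, it suffices to rule out a finite degree $k$. Assume such a degree, and take distinct points $F_1,\dots,F_N$ in the support of $P$. Apply Lemma \ref{lem:degree} to a partition containing small disjoint balls around these points, and let the radii tend to zero. A pointwise limit of polynomials of degree at most $k$ is again such a polynomial. So $\lambda\mapsto V(\sum_i\lambda_i\delta_{F_i})$ is a polynomial on the simplex.

Let $q\neq2$ and $N=2$. The space $\cW_q(\R^d)$ is geodesic, so the triangle inequality gives
\[
V((1-t)\delta_{F_1}+t\delta_{F_2})=W_q^q(F_1,F_2)\,v(t),\qquad v(t)=\min_{0\le y\le1}\bigl[(1-t)y^q+t(1-y)^q\bigr].
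\]
For $q=1$, $v(t)=\min(t,1-t)$ is not a polynomial. For $q>1$, put $\gamma=1/(q-1)$. Then
\[
v(t)=\frac{t(1-t)}{(t^\gamma+(1-t)^\gamma)^{1/\gamma}}=t-\frac{t^{1+\gamma}}\gamma+o(t^{1+\gamma})\qquad(t\to0).
\]
If $v$ is a polynomial, then $\gamma$ is an integer and $t^\gamma+(1-t)^\gamma$ divides $t^\gamma(1-t)^\gamma$. The former vanishes neither at $0$ nor at $1$, so it is constant. This forces $\gamma=1$, that is $q=2$, a contradiction.

Let $q=2$ and $F_j=\mu_j$. By the multimarginal formulation of barycenters \cite{AC}, $V(\sum_j\lambda_j\delta_{\mu_j})$ is the minimum of $\E\sum_{i<j}\lambda_i\lambda_j|\xi_i-\xi_j|^2$ over all couplings with $\xi_j\sim\mu_j$. Write $\xi_j=\pm e_j$. Then $|\xi_i-\xi_j|^2$ equals $3$ if the two signs agree, and $1$ otherwise. At least one pair of signs agrees. Any prescribed pair can be the only one, by multiplying a fixed pattern by a uniform sign. Thus
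\[
V\Bigl(\sum_j\lambda_j\delta_{\mu_j}\Bigr)=\sum_{i<j}\lambda_i\lambda_j+2\min_{i<j}\lambda_i\lambda_j,
\]
which is not a polynomial.
\end{proof}

The second index of \cite{FKL}, based on Wasserstein balls, is universal for all $q$ and $d$. The two constructions therefore lie at opposite ends of the scale of growth rates in the situations of Proposition \ref{prop:wass}.

\subsection{Divergences, contrasts and transport costs}

We have seen that Borgonovo's index has infinite degree for every $P$. So has the mutual information of Example \ref{ex:div}, since its function $\phi$ has an unbounded derivative on the simplex of a partition with two cells.

Suppose that $P$ has finite support. For the quantile oriented indices of \cite{FKR} and the optimal transport indices of \cite{BFPS}, $\phi$ is continuous and piecewise affine. It is not affine, since $\Phi$ is not constant, so it is not a polynomial. Hence $\beta_n=2^{n-o(n)}$ for all these indices.

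\begin{ex}[Toy model]
Large contributions already occur for simple codes. Let $X_1,\dots,X_n$ be uniform signs, let $J=X_{n+1}$ be uniform on $\{1,\dots,n\}$, and set $Z=X_J$. For $v\subset\{1,\dots,n\}$, we have $\E[Z|X_v]=n^{-1}\sum_{i\in v}X_i$. The Sobol indices thus find no interaction among $X_1,\dots,X_n$.

The normalized Borgonovo index is $S^v=n^{-1}\E|\sum_{i\in v}X_i|$. Define $Lg(x)=\frac12g(x+1)+\frac12g(x-1)-g(x)$ on the integers. Since $L|\cdot|=\mathbf 1_{\{0\}}$,
\[
s^{\{1,\dots,n\}}=\frac1n\bigl(L^n|\cdot|\bigr)(0)=\frac{(-1)^{n-1}}{n\,2^{n-1}}\binom{2n-2}{n-1}.
\]
This is about $-1.3$ for $n=6$, $-9.5$ for $n=10$ and $-3371$ for $n=20$, although all the contributions add up to $1$.
\end{ex}

\section{Conclusion}

The number of Pick-Freeze replicas needed to determine a sensitivity index controls the size of its interactions. Degree $k\ge3$ forces negative contributions growing at rate $\rho_k$, and this rate is optimal for every $k$. Among regular averaged convex divergences, the universal indices are separated from all others by an exponential gap.

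These are worst case statements over codes with a given output law. They do not affect the use of $S^u$ to rank inputs, but they show that high order contributions cannot in general be read as shares. We have not optimized the polynomial factor in Theorem \ref{th:lower}. For indices of finite degree outside the cases of Theorem \ref{th:rates}, we claim only the lower bound.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Notation and auxiliary lemmas}

We write $\partial_h$ for the derivative in the direction $h$, and $b_j=(-1)^{n-j}\binom nj$ for $0\le j\le n$. Thus $\sum_jb_j=0$ and $\sum_j|b_j|=2^n$. The letter $C$ denotes positive constants that do not depend on $n$.

\begin{lemma}\label{lem:merge}
For every index, $\alpha_n\le1+2n\beta_n$.
\end{lemma}

\begin{proof}
Merge $X_1$ and $X_2$ into one input, labelled $*$. For a set $v$ of other inputs, \eqref{eq:contrib} gives
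\[
s^{\{1,2\}\cup v}=s^{\{*\}\cup v}-s^{\{1\}\cup v}-s^{\{2\}\cup v}.
\]
Up to order $n$, the supremum of the contributions of a given order therefore increases by at most $2\beta_n$ from one order to the next. At order one, it is at most $1$.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\chi$ be a smooth compactly supported probability density on $\R^N$, and let $U$ be the mean of $n$ independent vectors with density $\chi$. If $g$ is bounded and measurable, then $\tilde g(x)=\E g(x+U)$ is smooth, and
\[
\|\partial_h^j\tilde g\|_\infty\le\bigl(n\|\partial_h\chi\|_1\bigr)^j\|g\|_\infty\qquad(j\le n).
\]
\end{lemma}

\begin{proof}
The density of $U$ is the convolution of $n$ copies of $n^N\chi(n\,\cdot)$. Put one derivative on each of $j$ different factors.
\end{proof}

\begin{lemma}\label{lem:markov}
Let $R\in C^n([0,\ell])$ satisfy $|R|\le A$ and $|R^{(n)}|\le B\,(n/(3\ell))^n$. Then, for $1\le j<n$,
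\[
|R^{(j)}(0)|\le(2n^2/\ell)^j(A+B).
\]
\end{lemma}

\begin{proof}
Let $Q$ be the Taylor polynomial of $R$ of degree $n-1$ at $0$. On $[0,\ell]$, $|R-Q|\le B(n/3)^n/n!\le B$, so $|Q|\le A+B$. Markov's inequality \cite[Chapter 4]{DL} states that $\sup|Q'|\le(2n^2/\ell)\sup|Q|$ on $[0,\ell]$ for every polynomial of degree at most $n$. Apply it $j$ times.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}

\paragraph{Step 1: reduction to a simplex.}
Since $\deg\Phi\ge k$, there are $\Pi,\Pi'\in\cE$ with the same law of $k-1$ replicas and with $\Phi(\Pi)\ne\Phi(\Pi')$. By regularity, we may replace them by $\Pi_\cA$ and $\Pi'_\cA$, where $\cA$ is one of the partitions in Definition \ref{def:regular}. Write $\Sigma=\Sigma_\cA\subset\R^D$. By continuity, we may further replace both measures by their images under $x\mapsto t_0x$, with $t_0<1$ close to $1$.

We now have $\Pi,\Pi'\in\cE_\cA$, supported in $t_0\Sigma$, with the same moments up to degree $k-1$, and such that
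\[
\Delta:=|\Phi(\Pi)-\Phi(\Pi')|>0 .
\]
Choose $a>0$ such that every point within distance $2a$ of $t_0\Sigma$ belongs to $\Sigma$. Fix a smooth even probability density $\chi$ supported in the ball of radius $a$, and let $U_n$ be the mean of $n$ independent vectors with this density. Let $\Pi_n$ and $\Pi'_n$ be the convolutions of $\Pi$ and $\Pi'$ with the law of $U_n$. They belong to $\cE_\cA$, and they converge weakly to $\Pi$ and $\Pi'$.

\paragraph{Step 2: chains.}
Let $\eps_1,\dots,\eps_n$ be independent uniform signs. Call $\Gamma=(\Gamma_0,\dots,\Gamma_n)\in\cE_\cA^{n+1}$ \emph{realizable} if there are a variable $X_0$, independent of the signs, and a centered $\Sigma$-valued function $M(X_0,\eps_1,\dots,\eps_n)$ such that
\[
\E[M|X_0,\eps_v]\text{ has law }\Gamma_{|v|}\qquad\text{for all }v\subset\{1,\dots,n\}.
\]
A \emph{chain} is a weak limit of realizable families. Constant families are realizable. So are mixtures of two realizable families, by including a coin toss in $X_0$. The chains thus form a compact convex set containing the constant families.

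Given a realizable family, view $M$ as a probability measure on $\cX$, and draw $Z$ from it by means of one more independent uniform input. This defines a code with output law $P$ for which $S^{\{0\}\cup v}=\Phi(\Gamma_{|v|})$. By \eqref{eq:contrib},
\[
\sum_jb_j\Phi(\Gamma_j)=s^{\{1,\dots,n\}}+s^{\{0,1,\dots,n\}} .
\]
By continuity, every chain therefore satisfies
\begin{equation}\label{eq:chain}
\Bigl|\sum_jb_j\Phi(\Gamma_j)\Bigr|\le2\alpha_{n+1}.
\end{equation}
Set $\tau(\Gamma)=\sum_jb_j\Gamma_j$. For a continuous function $g$ on $\Sigma$, let $\|g\|_*$ be the supremum of $|\int g\,d\tau(\Gamma)|$ over all chains.

\paragraph{Step 3: a linear estimate.}
We claim that, for all large $n$ and all continuous $g$ on $\Sigma$,
\begin{equation}\label{eq:linear}
\Bigl|\int g\,d(\Pi'_n-\Pi_n)\Bigr|\le\zeta_n\bigl(\|g\|_*+\|g\|_\infty\bigr),\qquad\zeta_n=C\,n^{2k}\rho_k^{-n},
\end{equation}
where $C$ does not depend on $g$.

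Let $\theta=\theta_k$ and $c=\cos\theta$ be as in \eqref{eq:theta}, and put $Y=\cos(\theta\sum_{i\le n}\eps_i)$. If $|v|=j$, then $\E[Y|\eps_v]$ has the law of $Y_j=c^{n-j}\cos(\theta\sum_{i\le j}\eps_i)$. Expanding the cosine in exponentials gives
\[
\kappa_n:=\sum_jb_j\E[Y_j^k]=2^{-k}\sum_{l=0}^k\binom kl\bigl(\cos((k-2l)\theta)-c^k\bigr)^n .
\]
For $l=0$ and $l=k$, the number in parentheses is $-\rho_k$, by \eqref{eq:theta} and Theorem \ref{th:upper}. For the other values of $l$, it lies in $(-\rho_k,1)$, because $0<k\theta<\pi$. As $\rho_k>1$, we get
\begin{equation}\label{eq:kappa}
|\kappa_n|\sim2^{1-k}\rho_k^n .
\end{equation}

Fix $x\in t_0\Sigma$, a unit vector $h$, a vector $y$ with $|y|\le a$, and $z\in[0,a]$. The variable $x+y+zYh$ takes its values in $\Sigma$; call its mean $\bar x$. Let a coin $X_0$ select this variable with probability $w$, and the constant $\bar x^*$ otherwise, where $w$ and $\bar x^*$ are as in the centering device preceding \eqref{eq:center}. This gives a realizable family. The constant part cancels because $\sum_jb_j=0$, so
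\[
\Bigl|\sum_jb_j\E g(x+y+zY_jh)\Bigr|\le\|g\|_*/w .
\]
Extend $g$ by zero outside $\Sigma$, and put $\tilde g=\E g(\cdot+U_n)$. Averaging over $y$ shows that
\[
R(z)=\sum_jb_j\E\tilde g(x+zY_jh)
\]
satisfies $|R|\le\|g\|_*/w$ on $[0,a]$. Let $C_1=\int|\nabla\chi|$. Since $|Y_j|\le1$, Lemma \ref{lem:smooth} gives $|R^{(n)}|\le(2C_1n)^n\|g\|_\infty$. Moreover, $R^{(k)}(0)=\kappa_n\partial_h^k\tilde g(x)$. Lemma \ref{lem:markov} with $\ell=\min(a,1/(6C_1))$, together with \eqref{eq:kappa}, yields
\[
|\partial_h^k\tilde g(x)|\le C\,n^{2k}\rho_k^{-n}\bigl(\|g\|_*+\|g\|_\infty\bigr),
\]
uniformly in $x\in t_0\Sigma$ and $|h|=1$.

Finally, $\int g\,d(\Pi_n'-\Pi_n)=\int\tilde g\,d(\Pi'-\Pi)$. The Taylor polynomial of $\tilde g$ of degree $k-1$ at $0$ does not contribute to this integral, since the moments agree. The remainder is controlled by the last display, along segments of $t_0\Sigma$ starting at $0$. This proves \eqref{eq:linear}.

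\paragraph{Step 4: duality.}
Consider the signed measures $\tau(\Gamma^+)-\tau(\Gamma^-)+\sigma$, where $\Gamma^\pm$ are chains and $\sigma$ has total variation at most $1$. They form a convex and weak-$*$ compact set. As $\tau$ vanishes on constant chains, the supremum over this set of the integral of $g$ is at least $\|g\|_*+\|g\|_\infty$. By \eqref{eq:linear} and the Hahn--Banach separation theorem, the set contains $(\Pi'_n-\Pi_n)/\zeta_n$.

The corresponding $\sigma$ has zero mass and zero mean, since all the other terms do. By \eqref{eq:center}, there are $\Lambda^\pm\in\cE_\cA$ such that
\begin{equation}\label{eq:repr}
\Pi'_n-\Pi_n=\zeta_n\Bigl[\sum_jb_j\Gamma^+_j-\sum_jb_j\Gamma^-_j+\frac{\Lambda^+-\Lambda^-}w\Bigr]=:\zeta_n\sum_{i=1}^N\omega_i\,\Xi_i .
\end{equation}
Here $N=2n+4$, the measures $\Xi_i\in\cE_\cA$ list the $\Gamma_j^\pm$ and $\Lambda^\pm$, and $\sum_i\omega_i=0$.

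\paragraph{Step 5: return to the nonlinear index.}
The map $\Phi$ need not be differentiable, so we smooth it in the $N$ directions of \eqref{eq:repr}. By continuity at $\Pi$ and $\Pi'$, there is $\eta\in(0,1)$ such that, for all large $n$ and all $\Xi\in\cE_\cA$,
\begin{equation}\label{eq:eta}
\bigl|\Phi((1-\eta)\Pi_n+\eta\Xi)-\Phi(\Pi)\bigr|\le\frac\Delta4,\qquad
\bigl|\Phi((1-\eta)\Pi'_n+\eta\Xi)-\Phi(\Pi')\bigr|\le\frac\Delta4 .
\end{equation}
Set $\ell=\eta/(3N)$. For $t\in[0,1]$ and $x\in[0,3\ell]^N$, the measure
\[
\Lambda(t,x)=(1-\eta)\bigl[(1-t)\Pi_n+t\Pi'_n\bigr]+\eta\delta_0+\sum_{i=1}^Nx_i(\Xi_i-\delta_0)
\]
belongs to $\cE_\cA$.

Fix a smooth probability density $\chi_0$ supported in $(0,1)$, and let $C_0=\|\chi_0'\|_1\ge1$. Let $\xi\in[0,\ell]^N$ be the mean of $n$ independent vectors with density $\prod_i\ell^{-1}\chi_0(x_i/\ell)$. Define
\[
G(t,x)=\E\,\Phi(\Lambda(t,x+\xi)),\qquad x\in[0,2\ell]^N,
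\]
and put $x^0=(\ell,\dots,\ell)$. By \eqref{eq:eta},
\begin{equation}\label{eq:gap}
|G(1,x^0)-G(0,x^0)|\ge\Delta/2 .
\end{equation}
Apply Lemma \ref{lem:smooth} to $\Phi(\Lambda(t,\cdot))$, extended by zero. It shows that $G$ is smooth in $x$, with
\begin{equation}\label{eq:Gder}
|\partial_{x_i}^jG|\le(C_0n/\ell)^j\qquad(j\le n).
\end{equation}
By \eqref{eq:repr}, $G(t',x^0)=G\bigl(t,x^0+(t'-t)(1-\eta)\zeta_n\omega\bigr)$ for $t'\in[0,1]$ close to $t$. Hence $G(\cdot,x^0)$ is differentiable, and
\begin{equation}\label{eq:transport}
\partial_tG(t,x^0)=(1-\eta)\,\zeta_n\sum_i\omega_i\,\partial_{x_i}G(t,x^0).
\end{equation}

We bound the part of this sum that comes from $\Gamma^+$. Let $\mathbf e_j$ be the coordinate vector of $\R^N$ attached to $\Gamma_j^+$, and set
\[
R(z)=\sum_jb_j\,G(t,x^0+z\mathbf e_j),\qquad z\in[0,\ell].
\]
For each value of $\xi$, the measure $\Lambda=\Lambda(t,x^0+\xi)$ has an atom at $0$ of mass at least $\eta-2N\ell=\eta/3\ge z$. Thus $(\Lambda-z\delta_0)/(1-z)\in\cE_\cA$. The family
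\[
\Lambda(t,x^0+\xi+z\mathbf e_j)=(1-z)\,\frac{\Lambda-z\delta_0}{1-z}+z\,\Gamma_j^+,\qquad0\le j\le n,
\]
is a mixture of a constant chain and $\Gamma^+$, so it is a chain. By \eqref{eq:chain}, $|R|\le2\alpha_{n+1}$. By \eqref{eq:Gder}, $|R^{(n)}|\le(2C_0n/\ell)^n$. Lemma \ref{lem:markov} on the interval $[0,\ell/(6C_0)]$ gives
\[
\Bigl|\sum_jb_j\,\partial_{\mathbf e_j}G(t,x^0)\Bigr|=|R'(0)|\le\frac{12C_0n^2}\ell\,(2\alpha_{n+1}+1).
\]
The same bound holds for $\Gamma^-$. By \eqref{eq:Gder}, the terms attached to $\Lambda^\pm$ add at most $2C_0n/(w\ell)$. Since $1/\ell\le Cn$ and $\alpha_{n+1}\ge1$, \eqref{eq:transport} yields
\[
|\partial_tG(t,x^0)|\le C\,\zeta_n\,n^3\,\alpha_{n+1}\qquad\text{for all }t\in[0,1].
\]
Comparing with \eqref{eq:gap}, we obtain
\[
\Delta/2\le C\,n^{2k+3}\,\rho_k^{-n}\,\alpha_{n+1}
\]
for all large $n$. As $\rho_k>1$, Lemma \ref{lem:merge} now gives $\beta_n\ge c_0\,n^{-2k-4}\rho_k^n$ for some $c_0>0$ and all large $n$. \qed

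\begin{thebibliography}{99}

\bibitem{AC} M.~Agueh and G.~Carlier. Barycenters in the Wasserstein space. \emph{SIAM J. Math. Anal.}, 43, 2011.

\bibitem{ACN} J.~R. Angelos, C.~C. Cowen, and S.~K. Narayan. Triangular truncation and finding the norm of a Hadamard multiplier. \emph{Linear Algebra Appl.}, 170, 1992.

\bibitem{BZ} J.~Bect and X.~Zhu. Uncertainty functionals revisited: concavity and Jensen's inequality. arXiv:2605.18100, 2026.

\bibitem{BL} J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces}. Springer, 1976.

\bibitem{B07} E.~Borgonovo. A new uncertainty importance measure. \emph{Reliab. Eng. Syst. Saf.}, 92, 2007.

\bibitem{BFPS} E.~Borgonovo, A.~Figalli, E.~Plischke, and G.~Savar\'e. Global sensitivity analysis via optimal transport. \emph{Management Science}, 71, 2025.

\bibitem{BHP} E.~Borgonovo, G.~B. Hazen, and E.~Plischke. A common rationale for global sensitivity measures and their estimation. \emph{Risk Analysis}, 36, 2016.

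\bibitem{CS} E.~Christensen and A.~M. Sinclair. Representations of completely bounded multilinear operators. \emph{J. Funct. Anal.}, 72, 1987.

\bibitem{DV15} S.~Da~Veiga. Global sensitivity analysis with dependence measures. \emph{J. Stat. Comput. Simul.}, 85, 2015.

\bibitem{DV21} S.~Da~Veiga. Kernel-based ANOVA decomposition and Shapley effects -- Application to global sensitivity analysis. arXiv:2101.05487, 2021.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{FP} T.~Fissler and S.~M. Pesenti. Sensitivity measures based on scoring functions. arXiv:2203.00460, 2022.

\bibitem{FKL} J.-C. Fort, T.~Klein, and A.~Lagnoux. Global sensitivity analysis and Wasserstein spaces. arXiv:2007.12378, 2020.

\bibitem{FKR} J.-C. Fort, T.~Klein, and N.~Rachdi. New sensitivity analysis subordinated to a contrast. \emph{Comm. Statist. Theory Methods}, 45, 2016.

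\bibitem{GKL} F.~Gamboa, T.~Klein, and A.~Lagnoux. Sensitivity analysis based on Cram\'er--von Mises distance. \emph{SIAM/ASA J. Uncertain. Quantif.}, 6, 2018.

\bibitem{GKLM} F.~Gamboa, T.~Klein, A.~Lagnoux, and L.~Moreno. Sensitivity analysis in general metric spaces. arXiv:2002.04465, 2020.

\bibitem{Hoeffding} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.}, 19, 1948.

\bibitem{IBGIL} M.~Il~Idrissi, N.~Bousquet, F.~Gamboa, B.~Iooss, and J.-M. Loubes. On the coalitional decomposition of parameters of interest. arXiv:2301.02539, 2023.

\bibitem{Janon} A.~Janon, T.~Klein, A.~Lagnoux, M.~Nodet, and C.~Prieur. Asymptotic normality and efficiency of two Sobol index estimators. \emph{ESAIM Probab. Stat.}, 18, 2014.

\bibitem{Livshits} L.~Livshits. A note on 0-1 Schur multipliers. \emph{Linear Algebra Appl.}, 222, 1995.

\bibitem{ODC} A.~B. Owen, J.~Dick, and S.~Chen. Higher order Sobol' indices. \emph{Inf. Inference}, 3, 2014.

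\bibitem{Sobol} I.~M. Sobol. Sensitivity estimates for nonlinear mathematical models. \emph{Math. Modeling Comput. Experiment}, 1, 1993.

\bibitem{Wolff} P.~Wolff. Some remarks on functionals with the tensorization property. \emph{Bull. Pol. Acad. Sci. Math.}, 55, 2007.

\end{thebibliography}

\end{document}
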